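# Cumulative Problems Beyond Matroids: Sharp Asymptotics for the Surrogate Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In the maximization form of the cumulative problem on a subset system, the non-negative profits of a feasible set are sorted and weighted by non-increasing positive multipliers. Fischetti, Laporte and Martello showed that, on a matroid, the greedy algorithm solves this problem and a surrogate relaxation into non-cumulative subproblems is exact. We determine how much of this property survives on μ-extendible systems, a hierarchy which starts with the matroids (μ = 1) and exhausts all subset systems. As μ → ∞, the worst ratio between the surrogate bound and the optimum is

$$\tfrac14\,(\ln\mu+\ln\ln\mu+1-\ln 2)+o(1).$$

The same expansion holds for intersections of μ matroids. For μ-extendible systems we also locate the ratio in an explicit interval of length 2, for every μ ≥ 2. Given optimal solutions to the subproblems, a deterministic polynomial algorithm attains all our upper bounds. The results yield the corresponding estimates for optimal randomized cardinality robustness.

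**Keywords:** Cumulative Matroids, Extendible Systems, Matroid Intersection, Greedy Algorithm, Robustness.

---

This paper deals with the ***cumulative problem*** on a subset system $S=(E,\mathcal F)$, where $E$ is finite and the family $\mathcal F$ of *feasible* sets is closed under taking subsets. Each item $j$ has a profit $p_j\ge0$, and multipliers $a_1\ge\dots\ge a_n>0$ are given. Put $a_k=0$ for $k>n$, and $\delta_k=a_k-a_{k+1}$. Let $w_k(I)$ be the sum of the $k$ largest profits in $I$, or of all of them if $|I|<k$. We seek a feasible set maximizing

$$z(I)=\sum_{k=1}^n\delta_k\,w_k(I).$$

Thus the $k$th largest profit is multiplied by $a_k$. Optimizing each term separately bounds the optimal value $z^*$ by the *surrogate bound*

$$U=\sum_{k=1}^n\delta_kW_k,\qquad\text{where } W_k=\max\{p(J):J\in\mathcal F,\ |J|\le k\}.$$

Cumulative problems were introduced by Fischetti, Laporte and Martello (1991) in order to bound the Delivery Man Problem, whose multipliers are $a_k=n-k+1$. Their Theorem 1 states that the greedy algorithm is exact for all data precisely when $S$ is a matroid, and their Appendix shows that the surrogate relaxation is then exact. They minimize costs $c_j$ over sets of exactly $n$ items. On a matroid of rank at least $n$, the substitution $p_j=M-c_j$ with $M$ large makes the two forms equivalent. All ratios in the present paper refer to the profit form. The matroid case is closely related to a theorem of Gale (1968), and was extended to more general multipliers by Turner, Ehrgott and Hamacher (2015).

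Following Mestre (2006), $S$ is called *μ-extendible* if, whenever $C\subseteq D\in\mathcal F$ and $C\cup\{e\}\in\mathcal F$, there is $Z\subseteq D\setminus C$ with $|Z|\le\mu$ and $(D\setminus Z)\cup\{e\}\in\mathcal F$. Every subset system is $|E|$-extendible. An intersection of μ matroids is μ-extendible, since at most one circuit has to be broken in each matroid. Let $\Gamma(\mu)$ be the supremum of $U/z^*$ over all μ-extendible systems and all data with $z^*>0$. The matroid theorem gives $\Gamma(1)=1$.

Bounds for μ ≥ 2 follow from work on *robust* solutions, initiated for matchings by Hassin and Rubinstein (2002). Kakimura and Makino (2013) proved that some feasible set has $w_k(I)\ge W_k/\sqrt\mu$ for all $k$, whence $\Gamma(\mu)\le\sqrt\mu$. Matuschke, Skutella and Soto (2018) obtained the ratio $\ln4$ on a proper subclass of the 2-extendible systems, containing matchings and intersections of two matroids. Kobayashi and Takazawa (2017) obtained $O(\log\mu)$ for knapsack systems, and instances with ratio $\Omega(\log\mu/\log\log\mu)$. These are the best published bounds in terms of μ that we know of.

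Our aim is to determine $\Gamma(\mu)$ up to an additive error tending to zero. We prove that

$$\Gamma(\mu)=\tfrac14(\ln\mu+\ln\ln\mu+1-\ln2)+o(1)\qquad(\mu\to\infty),\tag{1}$$

and that (1) remains true when only intersections of μ partition matroids are allowed. We also prove that, for every μ ≥ 2,

$$\tfrac14\ln(\mu\ln\mu)\ \le\ \Gamma(\mu)\ \le\ \min\Big\{\tfrac14\ln(\mu\ln\mu)+2,\ \tfrac{\mu+3}4\Big\}.\tag{2}$$

The right-hand side is smaller than $\sqrt\mu$ for all μ ≥ 2, and smaller than $\ln 4$ for μ = 2.

Section 1 describes the algorithm and the certificates used to analyze it. Upper bounds valid for every μ are derived in Section 2, and the asymptotically exact one in Section 3. Section 4 contains the lower bounds. Section 5 treats unknown multipliers, and Section 6 concludes.

## 1. A Block Greedy Algorithm

Throughout, $S$ is μ-extendible and $b=\mu-1$.

### 1.1 Notation

For real $t>0$ define

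$$a(t)=a_{\lceil t\rceil}=\sum_{k\ge t}\delta_k,\qquad A(t)=\int_0^ta(u)\,du,\qquad q(t)=\frac t{A(t)},\qquad h(t)=a(t)q(t),$$

and let $A(t)=0$ for $t\le0$. On the positive axis, $A$ is concave, $q$ is non-decreasing, and $0\le h\le1$. The derivatives of $\ln A$ and $\ln q$ with respect to $\ln t$ are $h$ and $1-h$, except at integers. Hence $aq'=h(1-h)/t$ and, for $0<u\le v\le\infty$,

$$\sum_{k\ge u}\delta_k\,q(\min\{k,v\})=h(u)+\int_u^vh(1-h)\frac{dt}t.\tag{3}$$

For finite $v$, subtracting the terms with $k\ge v$ gives

$$0\le M(u,v):=\sum_{u\le k<v}\delta_kq(k)\le h(u)-h(v)+\tfrac14\ln\frac vu.\tag{4}$$

### 1.2 General Description

The algorithm receives feasible sets $J_1,\dots,J_n$ with $|J_k|\le k$ and $p(J_k)=W_k$. It joins pieces of these sets by dynamic programming. Concatenating solutions of different cardinalities in this way is an idea used by Goemans and Kleinberg (1998) for the Delivery Man Problem.

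**procedure** C_BLOCKS:
**begin**
  $I_0:=\emptyset$;
  **for** $m:=1$ **to** $n$ **do**
  **begin**
    **for each** $s\in\{0,\dots,m-1\}$ and $k\in\{1,\dots,n\}$ **do**
      form a candidate from $I_s$ by scanning $J_k$ by non-increasing profit and accepting each new item that preserves feasibility, until $m-s$ items are accepted or $J_k$ is exhausted;
    let $I_m$ be a candidate with the largest value $z$
  **end**;
  **return** $I_n$
**end**.

One scan for each pair $(s,k)$ serves all $m$, so the procedure is polynomial and needs $O(n^3)$ feasibility tests. Write $V_m=z(I_m)$. We have $|I_m|\le m$ and $0=V_0\le V_1\le\dots\le V_n$.

Finding optimal sets $J_k$ may itself be hard. Our upper bounds on $U/V_n$ remain valid for arbitrary feasible sets with $|J_k|\le k$, if $U$ is replaced by $\sum_k\delta_kp(J_k)$.

**Lemma 1.** Let $p_{(1)}\ge p_{(2)}\ge\dots$ be the profits in $J_k$, followed by zeros. For $0\le s<m\le n$,

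$$V_m-V_s\ge\sum_{i=1}^{m-s}a_{s+i}\,p_{(\mu s+i)}.$$

**Proof.** Let the scan run without the limit $m-s$. Let $D$ consist of the first $l$ items of $J_k$, and let $I$ be the current set once $D$ has been scanned. Starting from $C=I\cap D\subseteq D$, insert the items of $I\setminus D=I_s\setminus D$ one at a time. At each step apply extendibility and add the item to $C$, which remains a subset of $I$. We obtain a feasible set containing $I$ and all but at most $\mu|I_s\setminus D|$ items of $D$.

No item of $D\setminus I$ can be added to $I$, so $|D\setminus I|\le\mu|I_s\setminus D|$. At least $l-|I_s\cap D|-\mu|I_s\setminus D|\ge l-\mu s$ items have thus been accepted. Hence, if $\mu s+i\le|J_k|$, the $i$th accepted item exists and has profit at least $p_{(\mu s+i)}$.

Give this item the multiplier $a_{s+i}$, and let the items of $I_s$ keep theirs. Sorting can only increase the value of this assignment. □

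### 1.3 Covers

A *block* has an integer *start* $s$, an integer *end* $m$ with $0\le s<m\le n$, and a *weight* $\nu\ge0$. Its *yield* at $t$ is

$$\varphi_{s,m}(t)=\big(A(\min\{m,t-bs\})-A(s)\big)^+.$$

The yield vanishes for $t\le\mu s$ and is concave for $t\ge\mu s$. A finite family of blocks *covers* $k$ if $\sum\nu\,\varphi_{s,m}(l)\ge l$ for $l=1,\dots,k$.

Consider the least concave function on $[0,A(n)]$ lying above the points $(A(m),V_m)$. We call the indices $0=y_0<y_1<\dots<y_r=n$ of its vertices the *breakpoints*. (Archer, Levin and Williamson, 2008, similarly restrict a concatenation to the vertices of an envelope.)

**Lemma 2.** Suppose a cover is given for each $k=1,\dots,n$. Then $U\le\gamma V_n$ under either of the following conditions.

(a) $L(x):=\sum_k\delta_kP_k(x)\le\gamma$ for $x=1,\dots,n$, where $P_k(x)$ is the total weight of the blocks with $s<x\le m$ in the cover of $k$.

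(b) All starts are breakpoints, and $\sum_k\delta_k\Lambda_k(y)\le\gamma A(y)$ for each breakpoint $y>0$, where
$$\Lambda_k(y)=\sum\nu\,\big(A(\min\{m,y\})-A(s)\big)^+$$
and the sum ranges over the cover of $k$.

**Proof.** The right-hand side in Lemma 1 equals $\sum_{l=1}^k(p_{(l)}-p_{(l+1)})\varphi_{s,m}(l)$. Summing over the cover of $k$ gives

$$p(J_k)\le\sum\nu\,(V_m-V_s).\tag{5}$$

Hence $U\le\sum_xL(x)(V_x-V_{x-1})$, which proves (a).

The value of the concave function at $A(m)$ can be written as $\sum_{i\ge1}\lambda_iA(\min\{m,y_i\})$ with all $\lambda_i\ge0$. It is at least $V_m$, with equality at breakpoints. Under (b), inequality (5) therefore gives $p(J_k)\le\sum_i\lambda_i\Lambda_k(y_i)$. Thus $U\le\gamma\sum_i\lambda_iA(y_i)=\gamma V_n$. □

**Example**

The single block with start 0, end $k$ and weight $q(k)$ covers $k$. Hence $U\le V_n\sum_k\delta_kq(k)$ on every subset system. For the delivery man multipliers, this factor is $\sum_{k=1}^n2/(2n-k+1)<\ln4$.

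The factor is attained. Take disjoint sets $E_1,\dots,E_n$, where $E_k$ has $k$ items of profit $1/A(k)$, and call a set feasible if it lies in a single $E_k$. This system is $n$-extendible, with $z^*=1$ and $W_k\ge q(k)$. For the multipliers $a_k=\sqrt k-\sqrt{k-1}$, the factor is

$$\sum_{k=1}^n\delta_k\sqrt k=\sum_{k=1}^na_k^2\ge1+\sum_{k=2}^n\frac1{4k}\ge\frac34+\frac14\ln n.\tag{6}$$

## 2. Upper Bounds for Every μ

**Theorem 1.** On a μ-extendible system, and for every real $R\ge1$, procedure C_BLOCKS satisfies

$$U\le\min\Big\{\Big(1+\frac{\mu-1}R\Big)\Big(1+\frac{\ln R}4\Big),\ \frac{\mu+3}4\Big\}\,V_n.$$

In particular, the upper bound in (2) holds. Moreover, $V_n=U$ for all data if and only if $S$ is a matroid.

**Proof.** *First bound.* Put $\kappa=1+b/R$ and fix $k$. Let $Y$ consist of $k$ and the breakpoints smaller than $k$. Define $\psi(0)=0$ and

$$\psi(y)=A(y)\,q(\min\{k,Ry\})\qquad(y\in Y,\ y>0).$$

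Then $\psi(y)\ge y$ and $\psi(k)=k$. Let $H$ be the lower convex envelope of the points $(A(y),\psi(y))$, $y\in Y$. It has the form $H(\alpha)=\sum_{s\in Y\setminus\{k\}}\nu_s(\alpha-A(s))^+$ with $\nu_s\ge0$. We use the blocks with start $s$, end $k$ and weight $\kappa\nu_s$.

To see that they cover $k$, take $1\le l\le k$ and put $t=l/\kappa$. Let $u<t/R\le v$ be consecutive points of $Y$ among those at which the envelope touches $\psi$. The function $F(\alpha)=\sum_{s\le u}\nu_s(\alpha-A(s))$ is affine and agrees with $H$ on $[A(u),A(v)]$. For $s\le u$ we have $l-bs\ge l-bt/R=t$, so the total yield at $l$ is at least $\kappa F(A(t))$. It remains to show that $F(A(t))\ge t$.

If $t\le v$, this follows because $F(A(\cdot))$ is concave and takes the values $\psi(u)\ge u$ and $\psi(v)\ge v$ at $u$ and $v$. If $t>v$, then $F(0)\le0$ gives

$$F(A(t))\ge\frac{\psi(v)}{A(v)}A(t)=q(\min\{k,Rv\})A(t)\ge q(t)A(t)=t.$$

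Now let $y>0$ be a breakpoint. We have $\Lambda_k(y)=\kappa k$ for $k<y$, and $\Lambda_k(y)\le\kappa A(y)q(\min\{k,Ry\})$ for $k\ge y$. Since $\sum_{k<y}\delta_kk=A(y)(1-h(y))$, identity (3) yields

$$\sum_k\delta_k\Lambda_k(y)\le\kappa A(y)\big(1+\tfrac14\ln R\big),$$

and Lemma 2(b) applies.

*Second bound.* For μ = 1 take $R=1$ above. Assume μ ≥ 2, fix $k$, and put $l_i=\min\{k,\mu y_i\}$. For each $i$ with $\mu y_i<k$ we use a block with start $y_i$, end $k-by_i$ and weight $\nu_i$. Let $C_i$ be the total weighted yield of blocks $0,\dots,i$. The weights are chosen successively so that $C_i(l_{i+1})=l_{i+1}$.

By induction, $C_i$ is concave on $[l_i,k]$ and agrees with the identity at $l_i$ and $l_{i+1}$. Therefore $C_i(l)\ge l$ between these two points, and $C_i(l)\le l$ beyond them. The second inequality gives $\nu_{i+1}\ge0$, and the first shows that $k$ is covered. The total yield at $k$ is exactly $k$.

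Let $\bar a_i$ be the mean of $a$ on $(y_i,y_{i+1}]$. By the concavity of $A$,

$$l_{i+1}-l_i\le(\nu_0+\dots+\nu_i)\big(A(l_{i+1}-by_i)-A(y_i)\big).$$

The interval $(y_i,l_{i+1}-by_i]$ has length $l_{i+1}-l_i$. If $k-by_i\ge y_{i+1}$, it contains $(y_i,y_{i+1}]$, and hence

$$\nu_0+\dots+\nu_i\ge1/\bar a_i.\tag{7}$$

Fix a breakpoint $y>0$. For each integer $j\in(y,\mu y]$, let $i(j)$ be the index $i$ with $y+by_i<j\le y+by_{i+1}$. Note that $y_{i(j)+1}\le y$, so (7) holds for $i(j)$ whenever $j\le k$.

If $k\le y$, then $\Lambda_k(y)=k$. If $y<k\le\mu y$, all starts are smaller than $y$, and

$$k-\Lambda_k(y)=\sum_i\nu_i\sum_{y+by_i<j\le k}a_{j-by_i}\ \ge\sum_{y<j\le k}\frac{a_j}{\bar a_{i(j)}}.$$

If $k>\mu y$, then $\Lambda_k(y)=\Lambda_{\mu y}(y)$, because the blocks starting before $y$ have the same weights in the two covers and end after $y$ in both. Consequently,

$$\sum_k\delta_k\Lambda_k(y)\le A(y)+\sum_{y<j\le\mu y}a_j\Big(1-\frac{a_j}{\bar a_{i(j)}}\Big)\le A(y)+\frac14\sum_{y<j\le\mu y}\bar a_{i(j)}=\Big(1+\frac b4\Big)A(y).$$

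Lemma 2(b) again applies.

*The bound in (2).* With $R=\mu\ln\mu$, the first factor exceeds $1+\frac14\ln R$ by $(1-1/\mu)(1+\frac14\ln R)/\ln\mu$. This is less than $0.8$ for μ = 2, and less than $0.61+(1+1/e)/4<1$ for μ ≥ 3.

*Matroids.* For a matroid, μ = 1 gives $V_n=U$. Otherwise we use the classical counterexample to the greedy algorithm. There are feasible $I,J$ with $|I|=|J|+1=:n$ such that no item of $I\setminus J$ can be added to $J$. Give profit $1+1/n$ to the items of $J$, profit 1 to those of $I\setminus J$, and 0 to the others. Take $\delta_1,\dots,\delta_n>0$. A feasible set attaining $W_{n-1}$ contains $J$, and hence no other item of positive profit. Its total profit is less than $n\le W_n$, so $z^*<U$. □

## 3. The Upper Bound for Large μ

Theorem 1 loses an additive constant for two reasons. It assumes that shortening a block by a small fraction reduces its yield by the same fraction, whereas in the worst case $h$ is close to $1/2$ and the reduction is half as large. It also pays for the boundary terms in (3). We remove these terms by delaying a few blocks.

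**Theorem 2.** As μ → ∞, uniformly over all μ-extendible systems and all data, procedure C_BLOCKS satisfies

$$U\le\Big(\tfrac14(\ln\mu+\ln\ln\mu+1-\ln2)+o(1)\Big)V_n.$$

**Proof.** Fix $\varepsilon\in(0,\frac14]$, and then $K\ge e^{12}$ such that $K^{-1/4}(1+\frac14\ln K)\le\varepsilon$. All $O(1)$ and $o(1)$ terms refer to μ → ∞ with $\varepsilon$ and $K$ fixed, and are independent of the data. Put

$$R=\tfrac12\mu\ln\mu,\qquad\zeta=(\ln\mu)^{-2},\qquad\kappa=\Big(1-\frac{K\mu}R-\zeta\Big)^{-1}=1+\frac{2K+o(1)}{\ln\mu}.$$

We assume μ is large, so that in particular $R\ge K^2\mu$ and $1<\kappa\le2$. By Lemma 2(a), it suffices to construct covers with

$$L(x)\le\tfrac14(\ln R+1)+5\varepsilon+o(1)\qquad(x=1,\dots,n).\tag{8}$$

*Step 1: classification of the indices.* Let $\eta=h-\frac12$, so that $h(1-h)=\frac14-\eta^2$.

- A real $t>0$ is *regular* if $|\eta|\le\varepsilon$ throughout $[t/K,Kt]$.
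- A positive integer $x$ is *heavy* if $\int_x^{Rx}\eta^2\,dt/t\le K$.
- A heavy $x$ is *critical* if $x$ or $Rx$ is irregular.
- An index $k$ is *delayed* if $Rx/K\le k<Rx$ for some critical $x$.

By (4), $h(v)-h(u)\le\frac14\ln(v/u)$ for $u\le v$. Thus $\eta(u)>\varepsilon$ implies $\eta\ge\varepsilon/2$ on $[ue^{-2\varepsilon},u]$, while $\eta(u)<-\varepsilon$ implies $\eta\le-\varepsilon/2$ on $[u,ue^{2\varepsilon}]$. Every irregular $t$ therefore satisfies

$$\int_{t/(2K)}^{2Kt}\eta(u)^2\,\frac{du}u\ge\frac{\varepsilon^3}2.\tag{9}$$

*Step 2: few indices are exceptional.* We claim that, for each heavy $x$,

$$\sum\{\delta_kq(k):x\le k<Rx,\ k\text{ irregular or delayed}\}=O(1).\tag{10}$$

By (4), it is enough to place these indices in $O(1)$ intervals $[u,v)$ with $v/u=O(1)$. Call a set *separated* if the ratio of any two consecutive members exceeds $4K^2$. The intervals in (9) around its members are then disjoint.

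Take a maximal separated set of irregular integers in $[x,Rx)$. Except for the first and last member, their intervals lie in $[x,Rx]$. Since $x$ is heavy, there are at most $2+2K/\varepsilon^3$ members. Every irregular index in $[x,Rx)$ is within a factor $4K^2$ of one of them.

A delayed index in $[x,Rx)$ comes from a critical integer in $(x/R,x]$ or in $(x,Kx)$. In either range, take a maximal separated set $x_1<\dots<x_N$ of critical integers. Then $x_N\le Rx_1$. For $1<i<N$, the interval around $x_i$ lies in $[x_1,Rx_1]$, and the interval around $Rx_i$ lies in $[x_N,Rx_N]$. At least one of the two satisfies (9). Since $x_1$ and $x_N$ are heavy, $N\le2+4K/\varepsilon^3$. Each delayed index in question is within a factor $4K^3$ of some $Rx_i$. This proves (10).

*Step 3: the covers.* Let $s(t,\rho)$ be the largest integer $s\ge0$ such that $\rho s\le t$ and $A(s)\le\zeta A(t)$. If $s\le s(t,R/K)$, the concavity of $A$ gives

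$$A(t-bs)-A(s)\ge A(t)/\kappa.\tag{11}$$

For an integer $x\ge1$, let $\tau(x)$ be the least $t\ge Rx$ with $\zeta A(t)\ge A(x)$, or $\infty$ if there is none. Then $s(t,R)<x$ if and only if $t<\tau(x)$.

All blocks in the cover of $k$ end at $k$. We first take *early blocks*, weighted so that those starting before $x$ have total weight

$$\kappa\,q(\min\{k/K,\tau(x)\})\qquad(x=1,2,\dots).\tag{12}$$

This quantity is non-decreasing in $x$, and equals $\kappa q(k/K)$ for $x>s(k/K,R)$. We then add one *main block*. Its start is $s_k=s(k,R/K)$ if $k$ is delayed, and $s_k=s(k,R)$ otherwise. Its weight brings the total to

$$m_k=\max\Big\{\kappa q(k/K),\ \frac k{A(k-bs_k)-A(s_k)}\Big\}\le\kappa q(k).$$

No block starts after $s_k$.

For real $0<t\le k/K$, the early blocks with start at most $s(t,R)$ have total weight at least $\kappa q(t)$. By (11), the total yield at $t$ is at least $t$. The total yield at $k$ is at least $k$ by the choice of $m_k$. Since $\mu s_k\le k/K$, the total yield is concave on $[k/K,k]$. Hence $k$ is covered.

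*Step 4: $x$ is not heavy.* If $s_k<x$, then $k<\tau(x)$. Therefore $P_k(x)\le\kappa q(\min\{k,\tau(x)\})$ for all $k\ge x$, and (3) gives

$$L(x)\le\kappa\Big(1+\int_x^{\tau(x)}h(1-h)\frac{dt}t\Big).$$

If $\tau(x)>Rx$, then $A(t)<A(x)/\zeta$ for $t<\tau(x)$. The integral is at most $\int h\,dt/t\le\ln(1/\zeta)$, so $L(x)=O(\ln\ln\mu)$. If $\tau(x)=Rx$, then

$$L(x)\le\kappa\big(1+\tfrac14\ln R-K\big)\le\tfrac14\ln R+1-\tfrac K2+o(1).$$

In both cases (8) holds.

*Step 5: $x$ is heavy.* Let $k$ be regular and not delayed. The logarithmic derivatives of Section 1.1 give

$$q(k/K)\le K^{-1/4}q(k),\qquad A(k-bs_k)\ge(1-\mu/R)^{1/2+\varepsilon}A(k).$$

Since $\mu/R=2/\ln\mu$ and $A(s_k)\le\zeta A(k)$, it follows that

$$m_k\le\Big(1+\frac{1+2\varepsilon+o(1)}{\ln\mu}\Big)q(k).$$

For the other indices we use $m_k\le\kappa q(k)$ and (10). As $M(x,Rx)\le1+\frac14\ln R$, we obtain

$$\sum_{x\le k<v}\delta_kP_k(x)\le M(x,v)+\tfrac14+\tfrac\varepsilon2+o(1)\qquad(x\le v\le Rx).\tag{13}$$

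Choose $v=Rx/K$ if $x$ is critical, and $v=Rx$ otherwise. By the Cauchy–Schwarz inequality,

$$\ln\frac{A(Rx/K)}{A(x)}\ge\tfrac12\ln\frac RK-\sqrt{K\ln R}\ \ge\ \ln\frac1\zeta.$$

Hence $\tau(x)=Rx$, and $s_k\ge x$ for every $k\ge v$. For the latter assertion, recall that all indices in $[Rx/K,Rx)$ are delayed when $x$ is critical. By (12), the indices $k\ge v$ therefore contribute $\kappa B$ to $L(x)$, where

$$B=\sum_{k\ge v}\delta_k\,q(\min\{k/K,Rx\}).$$

Suppose $x$ is critical. Splitting this sum at $Rx=Kv$ gives $B\le h(v)+h(Rx)\le2$. By (4), $M(x,v)\le1+\frac14\ln(R/K)\le\frac14\ln R-2$. Together with (13), this proves (8).

Suppose $x$ is not critical. Then $x$ and $v$ are regular, so (4) gives $M(x,v)\le\frac14\ln R+2\varepsilon$. Also $q(t/K)\le K^{-1/4}q(t)$ for $t\in[v,Kv]$. By (3),

$$B\le K^{-1/4}\sum_{k\ge v}\delta_kq(\min\{k,Kv\})\le K^{-1/4}\big(1+\tfrac14\ln K\big)\le\varepsilon.$$

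Again (8) follows from (13). Since $\varepsilon$ is arbitrary, the proof is complete. □

## 4. Lower Bounds

As in the examples of Kakimura and Makino (2013) and Kobayashi and Takazawa (2017), we use conflicting groups of increasing size and decreasing profit. In this section $a_k=\sqrt k-\sqrt{k-1}$ for $k\le n$, and the group $E_k$ consists of $k$ items of profit $1/\sqrt k$. For real μ > 1, let

$$g(\mu)=\inf_{r>1}\frac{\sqrt{r+\mu-1}\,\ln r}{\sqrt r-1}.$$

Taking $r=(s+t)/s$ gives, for $s>0$ and $t\ge0$,

$$\frac{\sqrt{s+t}-\sqrt s}{\sqrt{t+\mu s}}\le\frac1{g(\mu)}\ln\frac{s+t}s.\tag{14}$$

The following estimates are proved in the Appendix.

**Lemma 3.** (a) If $\ln\mu>20$, then $g(\mu)\ge\ln(\mu\ln\mu)$.
(b) As μ → ∞, $g(\mu)\ge\ln(\mu\ln\mu)+1-\ln2-o(1)$.

### 4.1 Extendible Systems

**Theorem 3.** For every integer μ ≥ 2, $\Gamma(\mu)\ge\frac14\max\{g(\mu),\ \ln(\mu\ln\mu)\}$.

**Proof.** Let $E$ be the disjoint union of $E_1,\dots,E_n$. For $I\subseteq E$ put $x_k=|I\cap E_k|$, $X_m=x_1+\dots+x_m$, and

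$$f_m(I)=\min_{1\le k\le m}(\mu X_m-bx_k-k).$$

Call $I$ feasible if $f_m(I)\le0$ for $m=1,\dots,n$. Adding an item of $E_1\cup\dots\cup E_m$ increases $f_m$ by at least 1 and at most μ, and other items do not affect it. We thus have a subset system, in which every $E_k$ is feasible.

To check extendibility, let $C\subseteq D$ and $e\notin D$, with $D$ and $C\cup\{e\}$ feasible. Let $Z$ consist of $\min\{\mu,|D\setminus C|\}$ items of $D\setminus C$ with the smallest group indices, and put $D'=(D\setminus Z)\cup\{e\}$. If $D\setminus(C\cup Z)$ misses the first $m$ groups, then $f_m(D')=f_m(C\cup\{e\})\le0$. Otherwise $Z$ consists of μ items of these groups, and $f_m(D')\le f_m(D)-\mu+\mu\le0$.

Now let $I$ be feasible. Starting with $m=n$, choose $k$ attaining the minimum in $f_m(I)$, and put $s=X_{k-1}$ and $t=X_m-s$. Since $x_k\le t$, we have $k\ge t+\mu s$; in particular $|I|\le n$. The items of $I$ in groups $k,\dots,m$ occupy positions $s+1,\dots,s+t$ and have profit at most $1/\sqrt k$. Their contribution to $z(I)$ is at most 1 if $s=0$, and is bounded by (14) otherwise. If $s>0$, repeat with $m=k-1$.

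The logarithms telescope, giving $z^*\le1+(\ln n)/g(\mu)$. By (6), $U\ge\frac14\ln n$. Letting $n\to\infty$ proves $\Gamma(\mu)\ge g(\mu)/4$.

The second bound follows from Lemma 3(a) when $\ln\mu>20$. Otherwise $\ln\ln\mu<3$, and it follows from the Example of Section 1.3 with $n=\mu$. □

Theorems 2 and 3 and Lemma 3(b) establish (1).

### 4.2 Intersections of Partition Matroids

We now show that μ-dimensional assignment constraints are asymptotically just as bad. The construction uses the standard union bound for random expanders.

**Theorem 4.** As μ → ∞, the supremum of $U/z^*$ over intersections of μ partition matroids is $\frac14(\ln\mu+\ln\ln\mu+1-\ln2)+o(1)$. The same holds for intersections of μ arbitrary matroids.

**Proof.** The upper bound is Theorem 2. For the lower bound, fix $\varepsilon\in(0,1)$, let μ be large, and put

$$\theta=e^{-2/\varepsilon},\qquad n=\lceil\exp(\ln^3\mu)\rceil,\qquad\lambda=1+(\ln\mu)^{-2}.$$

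We use only the groups $E_k$ with $k\le n$ of the form $\lceil\lambda^i\rceil$, $i\ge0$. There are $O(\ln^5\mu)$ groups and at most $n^2$ items.

Each item receives μ coordinates. In each coordinate, the items of $E_k$ receive the values $1,\dots,k$ in uniformly random order, all orders being independent. A set is feasible if no two of its items agree in any coordinate. This is an intersection of μ partition matroids. Each group is feasible, so $W_k\ge\sqrt{k/\lambda}$ for all $k\le n$, and $U\ge(\ln n)/(4\sqrt\lambda)$ by (6).

Say that $(k,s,t)$, with $s,t\ge1$, *occurs* if some feasible set consists of $t$ items of $E_k$ and $s$ items of smaller groups. This requires $s+t\le k$. Condition on the smaller groups. In one coordinate, $t$ given items of $E_k$ avoid $s$ given values with probability $\binom{k-t}s/\binom ks\le(1-t/k)^s$. Hence the triple occurs with probability at most

$$n^{2s}\binom kt(1-t/k)^{\mu s}.\tag{15}$$

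We claim that this is at most $n^{-4}$ unless both

$$\frac tk\le\frac{4\ln n}\mu\cdot\frac{s+t}s\qquad\text{and}\qquad k-t\ge\min\{\theta k,(1-\varepsilon)\mu s\}.\tag{16}$$

If the first inequality fails, (15) is at most $n^{2s+t}e^{-\mu st/k}\le n^{-2(s+t)}\le n^{-4}$. If the second fails, put $u=k-t\ge1$. Using $\binom ku\le(ek/u)^u$, we bound (15) by

$$n^{2s}e^u(u/k)^{\mu s-u}\le n^{2s}e^{\mu s}\theta^{\varepsilon\mu s}=(n^2e^{-\mu})^s\le n^{-4}.$$

There are at most $n^3$ triples. We may therefore fix the orders so that every occurring triple satisfies (16).

Let $I$ be feasible, and put $G=\min\{g((1-\varepsilon)\mu),\ \ln(\mu\ln\mu)+1\}$. The first group met by $I$ contributes at most 1 to $z(I)$. Any later group met by $I$ defines an occurring triple, and contributes

$$\frac{\sqrt{s+t}-\sqrt s}{\sqrt k}\le\sqrt{t/k}.$$

Write $r=(s+t)/s$. There are three cases.

1. If $r\le\mu^{1-\theta/4}$, the contribution is at most $(4\mu^{-\theta/4}\ln n)^{1/2}$ by (16). All such groups together contribute $o(1)$.
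2. If $r>\mu^{1-\theta/4}$ and $k-t\ge\theta k$, the contribution is at most $1-\theta/2$. For large μ, this is at most $(\ln r)/G$.
3. Otherwise $k\ge t+(1-\varepsilon)\mu s$ by (16). The contribution is at most $(\ln r)/G$ by (14).

Since $|I|\le n$, the terms $\ln r$ sum to at most $\ln n$. Thus $z^*\le2+(\ln n)/G$, and

$$\frac U{z^*}\ge\frac G{4\sqrt\lambda\,(1+2G/\ln n)}=\frac G4-o(1).$$

By Lemma 3(b), $G\ge\ln(\mu\ln\mu)+1-\ln2+\ln(1-\varepsilon)-o(1)$. Since $\varepsilon$ is arbitrary, the result follows. □

## 5. Unknown Multipliers

On a matroid, one set is optimal for all multipliers. Our bounds share this feature if the set may be random. A random feasible set $I$ is *α-robust* if $\mathbb E\,w_k(I)\ge\alpha W_k$ for all $k$. It then satisfies $\mathbb E\,z(I)\ge\alpha U$ for every $n$ and all multipliers. The link between the two settings through the minimax theorem is due to Matuschke, Skutella and Soto (2018).

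**Corollary 1.** Every μ-extendible system with non-negative profits has a $1/\Gamma(\mu)$-robust random feasible set, and no larger constant is valid for all such systems. The reciprocal of the optimal constant thus satisfies (1) and, for μ ≥ 2, (2). For intersections of μ matroids it has the expansion (1).

**Proof.** We may assume $W_1>0$. Consider the zero-sum game in which one player chooses $I\in\mathcal F$, the other chooses $k\le|E|$, and the first receives $w_k(I)/W_k$. Given a mixed strategy $(\sigma_k)$ of the second player, set $\delta_k=\sigma_k/W_k$ and let $n$ be the last index with $\sigma_n>0$. Then $U=1$, and the expected payoff of $I$ is $z(I)$. Some $I$ therefore earns at least $1/\Gamma(\mu)$, and the minimax theorem gives the required distribution.

Conversely, an α-robust random set implies $z^*\ge\alpha U$ for all multipliers. The same argument within the class of intersections of μ matroids, combined with Theorem 4, proves the last assertion. □

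## 6. Conclusion

The exactness of the surrogate relaxation on matroids is the case μ = 1 of a bound valid for all subset systems, in the profit form of the cumulative problem. We have determined the worst ratio up to an additive term that vanishes as μ grows, both for μ-extendible systems and for intersections of μ matroids. Once the non-cumulative subproblems are solved, a block greedy algorithm attains it to the same precision. We have not found the exact value of $\Gamma(\mu)$ for any fixed μ ≥ 2. For μ = 2, the Example and Theorem 1 give $4-2\sqrt2\le\Gamma(2)\le5/4$, where the lower bound was already known to Matuschke, Skutella and Soto (2018).

## Appendix

We prove Lemma 3. For $r>1$ put $u=(\ln r)/(1-r^{-1/2})$. Then $u\ge2$ and $r\le e^u$, and the expression defining $g$ equals $u\sqrt{1+b/r}$. Hence

$$g(\mu)\ge\inf_{u\ge2}f(u),\qquad\text{where } f(u)=u\sqrt{1+be^{-u}}.$$

(a) Let $T=\ln(\mu\ln\mu)>20$. We have $be^{-T}=(1-1/\mu)/\ln\mu\ge1/T$, because $\ln\ln\mu\ge T/\mu$. Clearly $f(u)\ge T$ for $u\ge T$. Otherwise put $d=T-u>0$. Then $f(u)^2\ge u^2(1+e^d/T)$, which is at least $T^2$ provided that

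$$e^d/d\ge(1+d/u)(2+d/u).$$

If $d\le3$, then $d/u<0.18$ and the right-hand side is less than $e\le e^d/d$. If $3<d\le10$, it is less than $6<e^3/3$. If $d>10$, it is at most $(1+d/2)(2+d/2)\le d^2\le e^d/d$.

(b) Now let $T=\ln(\frac12\mu\ln\mu)$, so that $be^{-T}=(2+o(1))/T$. We show that $f(u)\ge T+1-o(1)$ uniformly for $u\ge2$. This is clear for $u\ge T+1$. For $u\le T/2$ we have $f(u)^2\ge4be^{-T/2}$, which exceeds $(T+1)^2$ for large μ. In the remaining range, $d=T-u$ lies in $(-1,T/2)$, and

$$f(u)^2-T^2\ge2T\big[(1+o(1))(u/T)^2e^d-d\big].$$

For $d\ge4$ the bracket is at least $e^d/5-d>1$. For $d<4$ it is $e^d-d+o(1)\ge1-o(1)$. Thus $f(u)^2\ge T^2+(2-o(1))T$, as required. □

## References

Archer, A., A. Levin and D.P. Williamson. 2008. A Faster, Better Approximation Algorithm for the Minimum Latency Problem. *SIAM Journal on Computing* 37, 1472–1498.

Fischetti, M., G. Laporte and S. Martello. 1991. The Delivery Man Problem and Cumulative Matroids. Publication CRT-741, Centre de recherche sur les transports, Université de Montréal.

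Gale, D. 1968. Optimal Assignments in an Ordered Set: An Application of Matroid Theory. *Journal of Combinatorial Theory* 4, 176–180.

Goemans, M. and J. Kleinberg. 1998. An Improved Approximation Ratio for the Minimum Latency Problem. *Mathematical Programming* 82, 111–124.

Hassin, R. and S. Rubinstein. 2002. Robust Matchings. *SIAM Journal on Discrete Mathematics* 15, 530–537.

Kakimura, N. and K. Makino. 2013. Robust Independence Systems. *SIAM Journal on Discrete Mathematics* 27, 1257–1273.

Kobayashi, Y. and K. Takazawa. 2017. Randomized Strategies for Cardinality Robustness in the Knapsack Problem. *Theoretical Computer Science* 699, 53–62.

Matuschke, J., M. Skutella and J.A. Soto. 2018. Robust Randomized Matchings. *Mathematics of Operations Research* 43, 675–692.

Mestre, J. 2006. Greedy in Approximation Algorithms. In *Algorithms – ESA 2006*, Lecture Notes in Computer Science 4168, Springer, 528–539.

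Turner, L., M. Ehrgott and H.W. Hamacher. 2015. On the Generality of the Greedy Algorithm for Solving Matroid Base Problems. *Discrete Applied Mathematics* 195, 114–128.
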